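# Asymptotic Size of the Permutation LM Test in Linear Instrumental Variables Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the permutation Lagrange Multiplier (LM) test of Tuvaandorj (2024) is asymptotically similar. The setting is i.i.d. linear instrumental variables regression with one endogenous regressor, a fixed number $k\ge2$ of instruments, and a sufficiently large bound on moments of order $r>4$. The published similarity claim is false: on its parameter space, with an intercept as the only covariate, the asymptotic size at level $\alpha$ equals $P[\chi^2_k>\chi^2_{1,1-\alpha}]$. We find the exact rate at which the variance of the orthogonalized Jacobian may vanish without loss of similarity. With no condition on that variance, similarity depends on sharp moment thresholds. If the instruments are independent of the covariates and the structural error, it holds if and only if $r>6$. If the error has conditional mean zero and conditional variance bounded below, it holds if and only if $r>8$ in the intercept-only model, and for no $r$ once one covariate is added. The same results hold for the heteroskedasticity-robust LM test with chi-square critical values.

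## 1 Introduction

The LM test of Kleibergen (2002, 2005) is a standard tool for inference with possibly weak instrumental variables (IVs). It projects the $k$ sample moments onto an estimated Jacobian that has been orthogonalized against them. The result is asymptotically $\chi^2_1$ provided that the *direction* of this Jacobian is asymptotically independent of the moments. Orthogonalization delivers independence to first order only. When the first-order term vanishes, the direction is set by terms that are normally discarded.

Tuvaandorj (2024), henceforth T24, develops permutation versions of the Anderson–Rubin (AR), LM and conditional likelihood ratio (CLR) tests. Theorem 2.2 of T24 states that they are uniformly asymptotically similar under orthogonality, heteroskedasticity and $4+\delta$ moments. For the permutation LM (PLM) test, it also requires that the two equation errors not be perfectly correlated. This condition is nondegeneracy for the *permuted* data, because permutation removes heteroskedasticity. It is weaker than nondegeneracy for the observed data. This paper asks how far the theorem can be taken on that condition.

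There are three contributions. First, we show that the PLM part of the theorem is false. There is a fixed, finitely supported distribution, satisfying all its assumptions, under which the LM and AR statistics are equal with probability approaching one. This gives the exact asymptotic size. At the 5% level it is 57% with five instruments and 95% with ten.

Second, we give the sharp nondegeneracy condition. With $r$ moments, the variance of the orthogonalized Jacobian may tend to zero at any rate slower than $n^{4/r-1}$, but not at that rate. This also yields a modified test with correct size on the whole parameter space.

Third, we determine when stronger exogeneity rescues the theorem with no condition on the Jacobian. Random assignment, which makes the first permutation AR test of T24 exact, does so precisely when $r>6$. In the intercept-only model, mean independence with conditional variance bounded below does so precisely when $r>8$. In both cases the error from partialling out the covariates supplies the Jacobian with a direction that is independent of the moments. The thresholds are the points at which a few outliers can overwhelm that error.

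**Discussion of the related literature.** The closest work is Andrews and Guggenberger (2017). They prove uniform validity of the LM test in moment condition models. In weakly identified cases, they require an eigenvalue of the variance of the orthogonalized Jacobian to be bounded away from zero. They also point out that, without such a condition, a $\chi^2_k$ limit can arise for suitable models, sequences of distributions and consistent covariance estimators. The insight that a degenerate Jacobian threatens the LM test is theirs. Our counterexamples use the standard estimators. Our positive results, for the linear IV model, let the variance vanish at the best possible rate or drop the condition altogether.

Mikusheva (2010) studies uniform validity under homoskedasticity. Boot and Ligtenberg (2025) study the score test with many instruments and conditional error covariances bounded away from singularity. The degeneracy considered here does not arise in those settings. Studentized permutation tests for regression are developed by DiCiccio and Romano (2017).

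The proofs use the subsequence approach of Andrews, Cheng and Guggenberger (2020), Lindeberg's replacement method, the concentration inequality of Esseen (1968), and the decoupling argument of Costello, Tao and Vu (2006).

**Organization of the paper.** Section 2 sets out the model and the results. Section 3 concludes. The Appendix contains the proofs, none of which relies on a result of T24.

## 2 Size of the permutation LM test

### 2.1 Model setup

The hypothesis is $H_0:\theta=\theta_0$, with $\theta$ scalar, in the model
$$y=Y\theta+X\gamma+u,\qquad Y=W\Gamma+X\Psi+V .$$
Here $W$ is $n\times k$, and $X$ is $n\times p$ with first column $\iota$, the vector of ones. Both $k$ and $p$ are fixed, and $H_0$ holds throughout.

Let $M_X=I_n-X(X'X)^{-1}X'$, $Z=M_XW$, $\tilde Y=M_XY$ and $\tilde u=M_X(y-Y\theta_0)$. Define
$$\hat m=\frac1n\sum_i Z_i\tilde u_i,\quad \hat\Sigma=\frac1n\sum_i Z_iZ_i'\tilde u_i^2,\quad \hat G=\frac1n\sum_i Z_i\tilde Y_i,\quad \hat C=\frac1n\sum_i Z_iZ_i'\tilde Y_i\tilde u_i .$$
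The orthogonalized Jacobian is $\hat J=\hat G-\hat C\hat\Sigma^{-1}\hat m$, and
$$\mathrm{AR}=n\,\hat m'\hat\Sigma^{-1}\hat m,\qquad \mathrm{LM}=\frac{n\,(\hat J'\hat\Sigma^{-1}\hat m)^2}{\hat J'\hat\Sigma^{-1}\hat J}\le \mathrm{AR}.$$
A statistic is set to zero when it is undefined.

Let $\hat V$ be the residual from regressing $Y$ on $(W,X)$. For a permutation $\pi$, obtain $\hat m^\pi$ and $\hat\Sigma^\pi$ by replacing $\tilde u_i$ with $\tilde u_{\pi(i)}$, and put
$$\hat C^\pi=\frac1n\sum_iZ_iZ_i'\hat V_{\pi(i)}\tilde u_{\pi(i)},\qquad \hat J^\pi=\hat G+\frac1n\sum_iZ_i\hat V_{\pi(i)}-\hat C^\pi(\hat\Sigma^\pi)^{-1}\hat m^\pi .$$
The PLM statistic of T24 is the LM formula evaluated at $(\hat m^\pi,\hat\Sigma^\pi,\hat J^\pi)$. The PLM test compares LM with the $1-\alpha$ quantile of this statistic over the identity and $N-1$ independent uniform permutations, randomizing at ties. We let $N\to\infty$ with $n$.

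Fix $\alpha\in(0,1)$ and let $c=\chi^2_{1,1-\alpha}$. In every result, $\phi_n$ is either the PLM test or the asymptotic test $1(\mathrm{LM}>c)$.

Let $P$ be the law of $(W_i,X_i,u_i,V_i)$, and write
$$Z_i^*=W_i-\mathrm E[W_iX_i']\,\mathrm E[X_iX_i']^{-1}X_i,\quad g_i=Z_i^*u_i,\quad Q=\mathrm E[Z_i^*Z_i^{*\prime}],\quad \Sigma=\mathrm E[g_ig_i'] .$$

**Assumption 1.** For constants $r>4$ and $M<\infty$:

(a) the vectors $(W_i,X_i,u_i,V_i)$ are i.i.d.;

(b) $\mathrm E[u_i(W_i',X_i')]=0$ and $\mathrm E[V_i(W_i',X_i')]=0$;

(c) $\mathrm E\|(W_i',X_i',u_i,V_i)\|^r\le M$;

(d) $\mathrm E[(W_i',X_i')'(W_i',X_i')]$, $Q$, $\Sigma$ and $\mathrm E[u_i^2]$ have smallest eigenvalue at least $1/M$;

(e) $\min_\rho \mathrm E[(V_i-\rho u_i)^2]\ge1/M$.

Up to the naming of constants, this is Assumption 2 of T24 with $r=4+\delta$. We refer to the accepted manuscript of October 2024 and read its $\Sigma_P$ as $\Sigma$, in line with its Proposition 2.3.

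Let $\mathcal P$ be the set of pairs $(P,\Gamma)$ with $P$ satisfying Assumption 1 and $\Gamma\in\mathbb R^k$. The *asymptotic size* on sets $\mathcal P_n\subseteq\mathcal P$ is $\limsup_n\sup_{\mathcal P_n}\mathrm E[\phi_n]$. The test is *asymptotically similar* on $\mathcal P_n$ if $\sup_{\mathcal P_n}|\mathrm E[\phi_n]-\alpha|\to0$. The phrase "$M$ is large" means that $M$ exceeds a constant depending only on $(k,p,r,\alpha)$.

Finally, define
$$A_P=\mathrm E[Z_i^*V_ig_i']\Sigma^{-1},\qquad \Lambda_P=\operatorname{Var}[Z_i^*V_i-A_Pg_i],\qquad \omega_n^2=n\|\Gamma\|^2+\operatorname{tr}\Lambda_P .$$
The number $\omega_n$ is the order of magnitude of the first-order term of $n^{1/2}\hat J$.

### 2.2 Main results

Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$. Define a law $P_*$, with $X_i=1$, as follows.

- With probability $1/2$, $W_i$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$ and $(u_i,V_i)=(1,0)$.
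- With probability $1/2$, $W_i=0$ and $(u_i,V_i)$ is uniform on $\{(0,1),(-2,-1)\}$.

Assumption 1(b) holds, $Q=\Sigma=I_k/(2k)$, and the minimum in Assumption 1(e) is $1/3$. Nevertheless, $\Lambda_{P_*}=0$.

**Theorem 2.1 (Exact asymptotic size).** *Let $k\ge2$, $X=\iota$ and $M$ be large. Under $P_*$ and $\Gamma=0$, $\mathrm{LM}=\mathrm{AR}$ with probability approaching one. The asymptotic size of $\phi_n$ on $\mathcal P$ equals $P[\chi^2_k>c]$.*

For $\alpha=0.05$ the formula gives the following values.

| $k$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Asymptotic size (%) | 14.65 | 27.91 | 57.25 | 95.42 |

Since $P_*$ is fixed and bounded, the PLM part of Theorem 2.2 of T24 fails pointwise, and no moment condition restores it. The next theorem shows how much of $\mathcal P$ must be removed.

**Theorem 2.2 (Sharp rate of nondegeneracy).** *Let $\kappa_n>0$ and $\mathcal P_n=\{(P,\Gamma)\in\mathcal P:\omega_n^2\ge\kappa_n\}$.*

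*(a) If $n^{1-4/r}\kappa_n\to\infty$, then $\phi_n$ is asymptotically similar on $\mathcal P_n$.*

*(b) Let $k\ge2$, $X=\iota$ and $M$ be large. If $\liminf_n n^{1-4/r}\kappa_n<\infty$, the asymptotic size exceeds $\alpha$, even on the subset of $\mathcal P_n$ where $\lambda_{\min}(\Lambda_P)\ge\kappa_n$. If this lower limit is zero, the asymptotic size equals $P[\chi_k^2>c]$.*

If the conditional second moments of $(u_i,V_i)$ given $(W_i,X_i)$ are constant, then $\Lambda_P=Q\min_\rho\mathrm E[(V_i-\rho u_i)^2]$. Part (a) therefore confirms the claim of T24 for homoskedastic models and every $r>4$. It also leads to a repair in general.

**Corollary 2.3 (A test with correct size).** *Let $\kappa_n\to0$ and $n^{1-4/r}\kappa_n\to\infty$, for example $\kappa_n=1/\log n$. The test $\phi_n\cdot1(n\|\hat J\|^2\ge\kappa_n)$ has asymptotic size at most $\alpha$ on $\mathcal P$. It equals $\phi_n$ with probability approaching one along every sequence in $\mathcal P$ with $\omega_n^2/\kappa_n\to\infty$.*

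### 2.3 PLM tests under stronger exogeneity

Under $P_*$ the structural error is orthogonal to the instruments but not mean independent of them. We now consider two smaller parameter spaces:
$$\mathcal P^{\rm ind}=\{(P,\Gamma)\in\mathcal P: W_i\text{ is independent of }(X_i,u_i)\},$$
$$\mathcal P^{\rm cm}=\{(P,\Gamma)\in\mathcal P:\mathrm E[u_i\mid W_i,X_i]=0,\ \mathrm E[u_i^2\mid W_i,X_i]\ge1/M\}.$$
The first adds the exactness assumption of T24. Neither bounds $\Lambda_P$ away from zero.

**Theorem 2.4 (Sharp moment thresholds).** *Let $k\ge2$ and $M$ be large.*

*(a) For any $p$, the test $\phi_n$ is asymptotically similar on $\mathcal P^{\rm ind}$ if $r>6$. Its asymptotic size there exceeds $\alpha$ if $r\le6$.*

*(b) If $X=\iota$, it is asymptotically similar on $\mathcal P^{\rm cm}$ if $r>8$. Its asymptotic size there exceeds $\alpha$ if $r\le8$.*

*(c) If $p=2$, its asymptotic size on $\mathcal P^{\rm cm}$ exceeds $\alpha$ for every $r$, even when $u_i$ is required to be independent of $(W_i,X_i)$.*

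*For $r<6$ in (a), for $r<8$ in (b), and in (c), the asymptotic size is at least*
$$\alpha^*=\alpha+\exp(-2)\{\exp(-c/2)-\alpha\}.$$

At the 5% level, $\alpha^*$ is 6.3%. This is only a lower bound, and we do not determine the exact size in these cases.

The thresholds come from comparing two terms of $n\hat J$. Partialling out $X$ contributes a quadratic form in asymptotically normal variables, which is of order one. In (a) and (b), as $\omega_n\to0$, this form is nondegenerate and asymptotically independent of $\hat m$.

An outlier contributes $Z_iV_i-Z_iZ_i'u_iV_i\hat\Sigma^{-1}\hat m$. With probability bounded away from zero, the first part is cancelled by the rest of the sample. The second part, which is a function of $\hat m$, then remains. It can be as large as $n^{4/r-1/2}$, or $n^{3/r-1/2}$ when independence prevents $W_i$ and $u_i$ from being extreme together. In (c), the added covariate removes the quadratic form entirely.

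## 3 Conclusion

Imperfect correlation between the two errors makes the PLM critical value converge to the $\chi^2_1$ quantile. It does not give the LM statistic a $\chi^2_1$ limit. That requires either a lower bound on $\omega_n$, at the rate in Theorem 2.2, or a substitute such as stronger exogeneity with the moments in Theorem 2.4.

The distortion needs both nearly irrelevant instruments and a nearly degenerate Jacobian, so Corollary 2.3 removes the overrejection at no first-order cost elsewhere. Our results do not contradict the AR and CLR parts of T24. They add a reason, based on size, for its recommendation to report those two tests.

## Appendix: Proofs

**Conventions.** We work along sequences $(P_n,\Gamma_n)\in\mathcal P$ and suppress $n$ where convenient. To prove similarity, it suffices to show that every subsequence has a further subsequence along which $\mathrm E[\phi_n]\to\alpha$.

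The statistics depend on $X$ only through $M_X$, and $M_XW=M_XZ^*$. We may therefore take $\mathrm E[X_iX_i']=I_p$ and $X_{i1}=1$. By Assumption 1(c) and (d), $(Z_i^*,X_i,u_i,V_i)$ has bounded $r$-th moments. Its monomials of degree at most four are thus uniformly integrable and obey the law of large numbers. Passing to a subsequence, we assume that their means converge.

Put $s_n=n^{-1/2}\sum_ig_i$. Then $n^{1/2}\hat m=s_n+o_p(1)$, $\hat\Sigma=\Sigma+o_p(1)$, and $s_n$ is asymptotically $N(0,\Sigma)$. In particular, $\mathrm{AR}\to_d\chi^2_k$. For $J\neq0$ let
$$L(J,s)=(J'\Sigma^{-1}s)^2/(J'\Sigma^{-1}J).$$
If $s\sim N(0,\Sigma)$, then $L(J,s)\sim\chi^2_1$ for each fixed $J\ne0$. The letter $C$ denotes constants that do not depend on $n$.

### A.1 Three lemmas

**Lemma A.1.** *Along any sequence in $\mathcal P$, the PLM critical value converges in probability to $c$. Hence, for every $\varepsilon>0$,*
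$$P[\mathrm{LM}>c+\varepsilon]-o(1)\le\mathrm E[\phi_n]\le P[\mathrm{LM}>c-\varepsilon]+o(1).$$

*Proof.* Each of $Z_i$, $\tilde u_i$ and $\hat V_i$ sums to zero, and none depends on $\Gamma$. Their sample moments of order at most four converge in probability to the limiting moments of $Z_i^*$, $u_i$ and $V_i$. Take a subsequence along which they converge almost surely, and condition on the data.

The theorem of Motoo (1956) implies the following. If an array $(d_{ij})$ has zero row and column sums, $n^{-1}\sum_{i,j}d_{ij}^2\to v>0$ and $n^{-1}\sum_{i,j}d_{ij}^4\to0$, then $\sum_id_{i\pi(i)}\to_dN(0,v)$ for uniform $\pi$. Apply this to $d_{ij}=n^{-1/2}(t_1'Z_i\tilde u_j+t_2'Z_i\hat V_j)$ for arbitrary $(t_1,t_2)\ne0$. It gives
$$n^{-1/2}\sum_i(\tilde u_{\pi(i)},\hat V_{\pi(i)})'\otimes Z_i\to_dN\big(0,\operatorname{Var}[(u_i,V_i)']\otimes Q\big).$$
Next, $\operatorname{Var}_\pi[n^{-1}\sum_ia_ib_{\pi(i)}]\le(n-1)^{-1}(n^{-1}\sum_i a_i^2)(n^{-1}\sum_i b_i^2)$. So $\hat\Sigma^\pi\to_p\mathrm E[u_i^2]Q$ and $\hat C^\pi\to_p\mathrm E[u_iV_i]Q$.

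It follows that $n^{1/2}(\hat J^\pi-\hat G)$ and $n^{1/2}\hat m^\pi$ converge jointly to independent normal vectors. The first is nonsingular by Assumption 1(e). Along further subsequences, $n^{1/2}\hat G$ either converges, or diverges with a convergent direction. In both cases $\mathrm{PLM}\to_d\chi^2_1$. Since $N\to\infty$, the simulated quantile converges to $c$. ∎

For $l=1,\dots,p$, define
$$z_l=n^{-1/2}\sum_iX_{il}Z_i^*,\qquad v_l=n^{-1/2}\sum_iX_{il}V_i,\qquad w_l=n^{-1/2}\sum_iX_{il}u_i .$$
These sums have mean zero. A superscript $\parallel$ denotes the population linear projection on $s_n$, and $\perp$ denotes the residual.

**Lemma A.2.** *Let $A_n$ be bounded nonrandom $k\times k$ matrices, $R_i=Z_i^*V_i-A_ng_i$ and $\tau_n^2=\mathrm E\|R_i\|^2$. Along any sequence in $\mathcal P$,*
$$n\hat J=nQ\Gamma+\sum_iR_i-\Big(\sum_iR_ig_i'\Big)\hat\Sigma^{-1}\hat m+H_n+O_p(n^{1/2}\|\Gamma\|+\tau_n)+o_p(1),\tag{A.1}$$
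*where*
$$H_n=\sum_{l=1}^p\big\{(v_l^\parallel I_k-w_l^\parallel A_n)z_l^\parallel-(v_l^\perp I_k-w_l^\perp A_n)z_l^\perp\big\}=O_p(1).$$

*Proof.* Put $\hat g_i=Z_i\tilde u_i$ and $\hat t=\hat\Sigma^{-1}\hat m$, so that $n^{1/2}\hat t=\Sigma^{-1}s_n+o_p(1)$. By definition,
$$n\hat J=\sum_iZ_i\tilde Y_i(1-\hat g_i'\hat t),\qquad \sum_i\hat g_i(1-\hat g_i'\hat t)=0.\tag{A.2}$$
Write $\tilde Y_i=Z_i'\Gamma+\tilde V_i$ with $\tilde V=M_XV$. Bounded fourth moments give
$$\sum_iZ_iZ_i'\Gamma(1-\hat g_i'\hat t)=nQ\Gamma+O_p(n^{1/2}\|\Gamma\|).\tag{A.3}$$
By (A.2), the rest of $n\hat J$ is $\sum_i\hat R_i(1-\hat g_i'\hat t)$, where $\hat R_i=(\tilde V_iI_k-\tilde u_iA_n)Z_i$.

Let $F_i=V_iI_k-u_iA_n$ and $D_l=v_lI_k-w_lA_n$. Then $R_i=F_iZ_i^*$ and
$$\hat R_i=\Big(F_i-\sum_lX_{il}\hat F_l\Big)\Big(Z_i^*-\sum_lX_{il}\hat\Pi_l\Big).$$
The least squares coefficients satisfy $n^{1/2}\hat F_l=D_l+o_p(1)$ and $n^{1/2}\hat\Pi_l=z_l+o_p(1)$. Because $\sum_iX_{il}Z_i=0$,
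$$\sum_i\hat R_i=\sum_iF_iZ_i=\sum_iR_i-\sum_lD_lz_l+o_p(1).$$

Both $\sum_i\|\hat g_i-g_i\|^2$ and $\sum_i\|\hat R_i-R_i\|^2$ are $O_p(1)$. The Cauchy–Schwarz inequality then gives
$$\sum_i\hat R_i(\hat g_i-g_i)'\hat t=O_p(\tau_n+n^{-1/2}).$$

Finally, expand $\hat R_i-R_i$ in $\sum_i(\hat R_i-R_i)g_i'\hat t$. The term containing both $\hat F_l$ and $\hat\Pi_{l'}$ is $O_p(n^{-1/2})$. The law of large numbers, applied to the other two terms, yields
$$\sum_i(\hat R_i-R_i)g_i'\hat t=-\sum_l(D_lz_l^\parallel+D_l^\parallel z_l)+o_p(1).$$
The result follows from $-D_lz_l+D_lz_l^\parallel+D_l^\parallel z_l=D_l^\parallel z_l^\parallel-D_l^\perp z_l^\perp$. ∎

The last lemma gives asymptotic independence of $s_n$ from a sum that need not be asymptotically normal, or even tight.

**Lemma A.3.** *For each $n$, let $(x_i,g_i)$ be i.i.d. vectors of fixed dimension, with $g_i$ as above. Suppose that*
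$$n\,\mathrm E[\min(\|x_i\|^2,1)]=O(1),\qquad n^{1/2}\,\mathrm E[x_ig_i'1(\|x_i\|\le1)]\to0 .$$
*Let $s^\circ\sim N(0,\Sigma)$ be independent of the data. If the functions $f_n$ and their derivatives up to order three are uniformly bounded, then*
$$\mathrm Ef_n\Big(\sum_ix_i,s_n\Big)-\mathrm Ef_n\Big(\sum_ix_i,s^\circ\Big)\to0 .$$

*Proof.* Replace the $g_i$ one at a time by independent $N(0,\Sigma)$ vectors, leaving the $x_i$ unchanged. It suffices to show that each replacement changes the expectation by $o(1/n)$, uniformly in the sums $(a,b)$ of the other terms.

By a Taylor expansion in the second argument and uniform integrability of $\|g_i\|^2$, the change is
$$n^{-1/2}\mathrm E[g_i'\nabla_2f_n(a+x_i,b)]+\frac1{2n}\mathrm E\operatorname{tr}[(g_ig_i'-\Sigma)\nabla_2^2f_n(a+x_i,b)]+o(1/n).$$
Since $x_i\to_p0$, replacing $x_i$ by zero in the second term costs $o(1/n)$, and that term then vanishes.

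In the first term, write
$$\nabla_2f_n(a+x_i,b)=\nabla_2f_n(a,b)+\nabla_{21}f_n(a,b)\,x_i1(\|x_i\|\le1)+O(\min(\|x_i\|^2,1)).$$
The constant contributes zero, and the linear part contributes $o(1/n)$ by assumption. For the remainder,
$$\mathrm E[\|g_i\|\min(\|x_i\|^2,1)]\le\mathrm E[\|g_i\|^2\min(\|x_i\|^2,1)]^{1/2}\,O(n^{-1/2})=o(n^{-1/2}).\qquad∎$$

### A.2 Proof of Theorem 2.1

The upper bound follows from $\mathrm{LM}\le\mathrm{AR}\to_d\chi^2_k$ and Lemma A.1.

Now take $P_*$ and $\Gamma=0$, and let bars denote sample means. Since $u_i=1$ whenever $W_i\ne0$,
$$\hat m=n^{-1}\sum_iW_i\tilde u_i=(1-\bar u)\bar W .$$
Put $\hat\rho=-\bar V/(1-\bar u)$ and $d_i=\tilde Y_i-\hat\rho\tilde u_i$. Then $\sum_id_i=0$, and $d_i=0$ whenever $W_i\ne0$. Hence $Z_id_i=-\bar Wd_i$ for every $i$, which gives
$$\hat G-\hat\rho\hat m=0,\qquad \hat C-\hat\rho\hat\Sigma=\hat b\,\bar W\bar W',\qquad\hat b=n^{-1}\sum_id_i\tilde u_i\to_p\mathrm E[u_iV_i]=\tfrac12 .$$
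Therefore
$$\hat J=-\hat b\,\bar W\bar W'\hat\Sigma^{-1}\hat m=-\frac{\hat b\,\mathrm{AR}}{n(1-\bar u)^2}\,\hat m .$$
With probability approaching one, $\hat J$ is a nonzero multiple of $\hat m$, and then $\mathrm{LM}=\mathrm{AR}$. Lemma A.1 gives $\mathrm E[\phi_n]\to P[\chi^2_k>c]$. ∎

### A.3 Proofs of Theorem 2.2 and Corollary 2.3

*Part (a).* Take $A_n=A_P$ in Lemma A.2. Then $\mathrm E[R_i]=0$, $\mathrm E[R_ig_i']=0$ and $\tau_n^2=\operatorname{tr}\Lambda_P\le\omega_n^2$.

The vector $R_i/\omega_n$ is bounded in $L^2$, and $g_i$ is bounded in $L^{r/2}$ with $r/2>2$. Their product is uniformly integrable, so $n^{-1}\sum_iR_ig_i'/\omega_n\to_p0$. Since $n\omega_n^2\to\infty$, dividing (A.1) by $n^{1/2}\omega_n$ gives
$$\frac{n^{1/2}\hat J}{\omega_n}=\frac{n^{1/2}Q\Gamma}{\omega_n}+\frac{1}{n^{1/2}\omega_n}\sum_iR_i+o_p(1).$$
Lyapunov's condition holds because
$$n\,\mathrm E\|R_i/(n^{1/2}\omega_n)\|^{r/2}\le C(n^{1-4/r}\omega_n^2)^{-r/4}\to0 .$$
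Along a subsequence, therefore, $(n^{1/2}\hat J/\omega_n,s_n)\to_d(J,s)$, where $J\sim N(J_0,\Lambda_0)$ is independent of $s$. Moreover $\|Q^{-1}J_0\|^2+\operatorname{tr}\Lambda_0=1$, so $J\ne0$ almost surely. Thus $\mathrm{LM}\to_dL(J,s)\sim\chi^2_1$, and Lemma A.1 applies.

*Part (b).* Fix $\mu>0$, and let $\Gamma=0$ and $B=(n/\mu)^{1/r}$. With probability $1-\mu/n$, draw an observation from $P_*$. Otherwise call it an outlier, set $u_i=0$, and draw independently $W_i$ uniform on $\{\pm Be_1,\dots,\pm Be_k\}$ and $V_i$ uniform on $[-B,B]$.

For large $n$, Assumption 1 holds with an $M$ that does not depend on $\mu$. Since $W_iu_iV_i=0$, we have $A_P=0$, $R_i=W_iV_i$, $R_ig_i'=0$ and
$$\Lambda_P=(\mu/n)^{1-4/r}I_k/(3k).$$

The number of outliers is asymptotically Poisson with mean $\mu$. If there are none, the sample comes from $P_*$ and $\mathrm{LM}\to_d\chi^2_k$.

Given a fixed positive number of outliers, (A.1) gives $n\hat J/B^2=\sum_iW_iV_i/B^2+o_p(1)$. This sum has a fixed law with no atom at zero. It depends only on the outliers, whereas $s_n$ depends only on the other observations. So $\mathrm{LM}\to_d\chi^2_1$ in this case. Altogether,
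$$\mathrm E[\phi_n]\to\alpha+\exp(-\mu)\{P[\chi^2_k>c]-\alpha\}>\alpha .$$

If $\mu^{1-4/r}>3k\liminf_nn^{1-4/r}\kappa_n$, then $\lambda_{\min}(\Lambda_P)\ge\kappa_n$ along a subsequence. This proves the first claim. If the lower limit is zero, every $\mu>0$ is allowed. Letting $\mu\downarrow0$ and using Theorem 2.1 proves the second. ∎

*Corollary 2.3.* Along a subsequence, $n^{1-4/r}\omega_n^2$ either diverges or is bounded. In the first case, part (a) bounds the limiting rejection probability by $\alpha$. In the second, (A.1) and $\mathrm E[\|R_i\|\|g_i\|]\le C\omega_n$ give $n\|\hat J\|^2=O_p(\omega_n^2+n^{-1})=o_p(\kappa_n)$, so the rejection probability tends to zero.

If $\omega_n^2/\kappa_n\to\infty$, the proof of part (a) shows that every limit law of $n^{1/2}\hat J/\omega_n$ has no atom at zero. Hence $n\|\hat J\|^2/\kappa_n\to_p\infty$. ∎

### A.4 Proof of Theorem 2.4: similarity

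Take a sequence in $\mathcal P^{\rm ind}$ with $r>6$, or in $\mathcal P^{\rm cm}$ with $p=1$ and $r>8$. By Theorem 2.2(a), we may assume $\omega_n\to0$. Set $A_n=A_P$, and let $A$ be its limit.

**Step 1: Reduction.** We have $\|R_i\|\|g_i\|\le C\|Z_i^*\|^2|u_i|(|u_i|+|V_i|)$, which is bounded in $L^{r/4}$. On $\mathcal P^{\rm ind}$, the vector $Z_i^*=W_i-\mathrm E[W_i]$ is independent of $u_i$. There $\|Z_i^*\|^2|u_i|$ is bounded in $L^{r/2}$, so the product is bounded in $L^{r/3}$.

In either case the exponent exceeds two. Since $R_i\to_p0$,
$$\mathrm E[\|R_i\|^2\|g_i\|^2]\to0.\tag{A.4}$$
This is the only use of $r>6$ or $r>8$. Together with $\mathrm E[R_ig_i']=0$, it gives $n^{-1/2}\sum_iR_ig_i'\to_p0$.

In both cases $\mathrm E[X_{il}Z_i^*Z_i^{*\prime}u_i]=0$, so $z_l^\parallel=0$. Collect $(z_l,v_l^\perp,w_l^\perp)_{l\le p}$ in one vector $\xi_n=n^{-1/2}\sum_i\eta_i$. The $\eta_i$ are i.i.d., centered, bounded in $L^{r/2}$ and uncorrelated with $g_i$. Thus $\xi_n$ converges to a normal vector, which we write as $\xi=(\mathsf z_l,\mathsf v_l,\mathsf w_l)_{l\le p}$. Lemma A.2 gives $n\hat J=U_n+o_p(1)$, where
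$$U_n=nQ\Gamma+\sum_iR_i+q(\xi_n),\qquad q(\xi)=-\sum_l(\mathsf v_lI_k-\mathsf w_lA)\mathsf z_l .$$

**Step 2: The form $q(\xi)$ is not almost surely zero.** Three facts hold in both cases.

- The vector $\mathsf z=(\mathsf z_l)_{l\le p}$ has the nonsingular covariance $I_p\otimes Q$.
- The vector $\mathsf w$ is independent of $\mathsf z$, because both $X_{il}u_i$ and $g_i$ are uncorrelated with $X_{il'}Z_i^*$.
- $\operatorname{Var}[\mathsf w_1]\ge1/M$, because $\mathrm E[(1-t'Z_i^*)^2u_i^2]\ge(1+t'Qt)/M$ for all $t$.

Suppose $q(\xi)=0$ almost surely. Let $\mathsf v_l^0=\mathsf v_l-\mathrm E[\mathsf v_l\mid\mathsf z]$. Subtracting $\mathrm E[q(\xi)\mid\mathsf z]$ gives
$$\sum_l(\mathsf v_l^0I_k-\mathsf w_lA)\mathsf z_l=0 .$$
Since $\mathsf z$ is nonsingular and independent of $(\mathsf v^0,\mathsf w)$, this forces $\mathsf v_1^0I_k=\mathsf w_1A$. Hence $A=\rho I_k$ and $\mathsf v_1^0=\rho\mathsf w_1$ for some scalar $\rho$. In particular, $\mathsf v_1-\rho\mathsf w_1$ is a function of $\mathsf z$.

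On the other hand, $Z_i^*(V_i-\rho u_i)=R_i+(A_n-A)g_i\to0$ in $L^2$. So the covariances of $V_i-\rho u_i$ with $g_i$ and with each $X_{il}Z_i^*$ tend to zero. Therefore $\mathsf v_1-\rho\mathsf w_1$ is independent of $\mathsf z$, and its variance is $\lim\mathrm E[(V_i-\rho u_i)^2]\ge1/M$. This is a contradiction.

**Step 3: $U_n$ stays away from zero.** We claim that
$$\lim_{b\downarrow0}\limsup_nP[\|U_n\|\le b]=0.\tag{A.5}$$
Split the sample into halves $\mathcal H_1,\mathcal H_2$, write $U_n=U(\mathcal H_1,\mathcal H_2)$, and take independent copies $\mathcal H_1^*,\mathcal H_2^*$. Consider
$$\Delta_n=U(\mathcal H_1,\mathcal H_2)-U(\mathcal H_1^*,\mathcal H_2)-U(\mathcal H_1,\mathcal H_2^*)+U(\mathcal H_1^*,\mathcal H_2^*).$$
By two applications of the Cauchy–Schwarz inequality, all four terms have norm at most $b$ with probability at least $P[\|U_n\|\le b]^4$. Hence
$$P[\|U_n\|\le b]^4\le P[\|\Delta_n\|\le4b].$$

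The terms $nQ\Gamma+\sum_iR_i$ cancel in $\Delta_n$. Consequently $\Delta_n\to_d2q(\xi,\xi^*)$, where $q(\cdot,\cdot)$ is the symmetric bilinear map associated with $q$ and $\xi^*$ is an independent copy of $\xi$. By Step 2, this limit is a nonzero polynomial on the support of $(\xi,\xi^*)$, so it vanishes with probability zero. This proves (A.5).

**Step 4: Choice of scale.** Fix $\varepsilon>0$. We construct $b_n$, bounded away from zero, such that
$$n\,\mathrm E[\min(\|R_i\|^2/b_n^2,1)]=O(1),\qquad\limsup_nP[\|U_n\|\le b_n]\le\varepsilon.\tag{A.6}$$
Pass to a subsequence along which $n\,\mathrm E[\min(\|R_i\|^2,1)]$ is either bounded or divergent. If it is bounded, (A.5) allows us to take $b_n$ to be a small constant.

Suppose it diverges. For a constant $K$, continuity gives, for large $n$, a number $b_n>1$ such that $x=R_i/b_n$ satisfies $n\,\mathrm E[\min(\|x\|^2,1)]=K$. Since $\mathrm E[x]=0$ and $\mathrm E\|x\|^2\to0$,
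$$\|\mathrm E[x1(\|x\|\le1)]\|^2\le\mathrm E\|x\|^2\,P[\|x\|>1]=o(1/n).$$
For an independent copy $x^*$,
$$4\min(\|x-x^*\|^2,1)\ge\|x-x^*\|^2\,1(\|x\|\le1,\|x^*\|\le1)+1(\|x\|>1,\|x^*\|\le\tfrac12).$$
Taking expectations gives $n\,\mathrm E[\min(\|x-x^*\|^2,1)]\ge K/8$ for large $n$. Some coordinate of $x-x^*$ then satisfies the same bound with $K/(8k)$.

We use the following inequality of Esseen (1968). For i.i.d. real variables $\zeta_i$ and any interval $\mathcal I$ of length $\ell\ge1$,
$$P\Big[\sum_{i=1}^n\zeta_i\in\mathcal I\Big]\le C\ell\,\big\{n\,\mathrm E[\min((\zeta_1-\zeta_2)^2,1)]\big\}^{-1/2},$$
with $C$ an absolute constant. Applied to that coordinate, it gives, for every $\ell>0$,
$$P[\|U_n\|\le b_n]\le P[\|q(\xi_n)\|>\ell]+C(\ell+1)(k/K)^{1/2}.$$
Choosing first $\ell$ and then $K$ large proves (A.6).

**Step 5: Conclusion.** Let $x_i=(R_i/b_n,\ n^{-1/2}\eta_i)$. The first condition of Lemma A.3 follows from (A.6). For the second, note that $\mathrm E[x_ig_i']=0$ and $P[\|x_i\|>1]=O(1/n)$. By (A.4) and uniform integrability,
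$$n^{1/2}\mathrm E[\|x_i\|\|g_i\|1(\|x_i\|>1)]\le C\,\mathrm E[\|R_i\|^2\|g_i\|^2]^{1/2}+\mathrm E[\|\eta_i\|\|g_i\|1(\|x_i\|>1)]\to0 .$$

Let $\varphi:\mathbb R\to[0,1]$ be smooth. Multiply $\varphi(L(U_n/b_n,s))$ by two smooth cutoffs with values in $[0,1]$:

- The first is zero when $\|U_n/b_n\|\le1/2$ and one when $\|U_n/b_n\|\ge1$.
- The second is a compactly supported function of $(\xi_n,s)$. It equals one on a ball that contains $(\xi_n,s_n)$, and also $(\xi_n,s^\circ)$, with probability at least $1-\varepsilon$.

The product is a function $f_n(\sum_ix_i,s)$. Its derivatives up to order three are uniformly bounded, because $L$ is homogeneous of degree zero in its first argument and $1/b_n$ is bounded. Lemma A.3 therefore lets us replace $s_n$ by $s^\circ$.

Given $U_n\ne0$, the variable $L(U_n,s^\circ)$ is $\chi^2_1$. On $\{\|U_n\|\ge b_n\}$ we have $\mathrm{LM}=L(U_n,s_n)+o_p(1)$. Accounting for both cutoffs on both sides,
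$$\limsup_n|\mathrm E[\varphi(\mathrm{LM})]-\mathrm E[\varphi(\chi^2_1)]|\le4\varepsilon .$$
As $\varepsilon$ is arbitrary, $\mathrm{LM}\to_d\chi^2_1$. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 2.4: lower bounds

In all three examples $\Gamma=0$. Write $\rho_i=1(W_{i1}\ne0)$.

*Parts (a) and (b).* Fix $K\ge1$ and put $B=(Kn)^{1/r}$. Then $B\to\infty$ and $B^2/n^{1/2}\to0$.

Let $W_i$ take each of the four values $\pm Be_1,\pm Be_2$ with probability $2/n$. Otherwise let it be uniform on $\{\pm e_1,\dots,\pm e_k\}$. Let $\epsilon_i$ be an independent random sign.

- For (a), set $u_i=\epsilon_i$ and $B_u=1$. Any nonconstant covariates are further independent random signs.
- For (b), set $u_i=\|W_i\|\epsilon_i$ and $B_u=B$.

For $j=1,2$, let $h_{ij}=1(W_i=Be_j,\ \epsilon_i=1)$, which has mean $1/n$, and let $\nu_j=\sum_ih_{ij}$. Define
$$V_i=\rho_iu_i+B(h_{i1}+h_{i2}-2/n)-W_i'\beta,\qquad\beta=B^2Q^{-1}(e_1+e_2)/n .$$

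Assumption 1(b) holds by the choice of $\beta$, and the $r$-th moments are at most $C(1+K)$. Both $Q$ and $\Sigma$ tend to $I_k/k$. The minimum in Assumption 1(e) tends to $1/k-1/k^2>0$. So, for large $M$ and $n$, the law belongs to $\mathcal P^{\rm ind}$ in (a) and to $\mathcal P^{\rm cm}$ in (b).

Apply Lemma A.2 with $A_n=e_1e_1'$. Since $A_nW_i=\rho_iW_i$,
$$R_i=W_i\{B(h_{i1}+h_{i2}-2/n)-W_i'\beta\},\qquad\tau_n\to0 .$$
Using $\sum_iW_iW_i'=nQ+O_p(n^{1/2})$ and $n^{1/2}\|\beta\|\to0$, we obtain
$$\sum_iR_i=B^2\sum_{j=1}^2(\nu_j-1)e_j+o_p(1),\qquad\sum_iR_ig_i'=B^3B_u\sum_{j=1}^2\nu_je_je_j'+O_p(B^2).$$
With $T_n=B^3B_u/n^{1/2}$, equation (A.1) becomes
$$n\hat J=B^2\sum_{j=1}^2(\nu_j-1)e_j-T_n\sum_{j=1}^2\nu_je_je_j'\{ks_n+o_p(1)\}+H_n+o_p(1).\tag{A.7}$$

The observations with $\|W_i\|=B$ contribute $o_p(1)$ to $s_n$. Hence $(\nu_1,\nu_2,s_n)$ converges to two Poisson variables with mean one and an $N(0,I_k/k)$ vector, all independent. Those observations also contribute $o(1)$ to every moment of order at most four. So $H_n$ has a limit law that does not depend on $K$.

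If $(\nu_1,\nu_2)\ne(1,1)$, the first term of (A.7) dominates, because $T_n/B^2\to0$. Conditionally on any such value, $\mathrm{LM}\to_d\chi^2_1$.

The event $(\nu_1,\nu_2)=(1,1)$ has limiting probability $\exp(-2)$. On it,
$$-\frac{n\hat J}{kT_n}=(s_{n1},s_{n2},0,\dots,0)'-\frac{H_n}{kT_n}+o_p(1).$$
If $r<6$ in (a), or $r<8$ in (b), take $K=1$. Then $T_n\to\infty$, and on this event
$$\mathrm{LM}=k(s_{n1}^2+s_{n2}^2)+o_p(1)\to_d\chi^2_2 .$$
Since $P[\chi_2^2>c]=\exp(-c/2)$, Lemma A.1 gives $\mathrm E[\phi_n]\to\alpha^*$.

If $r=6$ in (a), or $r=8$ in (b), then $T_n=K^{1/2}$. The limit law of $H_n/T_n$ concentrates at zero as $K\to\infty$. Hence $\liminf_n\mathrm E[\phi_n]\to\alpha^*>\alpha$ as $K\to\infty$, and a sufficiently large fixed $K$ proves the claim.

*Part (c).* Let $W_i$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$, and let $X_i=(1,\rho_i)'$. Put $B=n^{1/r}$. Independently of $W_i$, let $u_i$ equal each of $\pm B$ with probability $2k/n$, and otherwise be a random sign.

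For $j=1,2$, let $h_{ij}=1(W_i=e_j,\ u_i=B)$, which has mean $1/n$. Put $\nu_j=\sum_ih_{ij}$ and $h_i=h_{i1}+h_{i2}$. Define
$$V_i=\rho_iu_i+h_i-X_i'\beta_X-W_i'\beta ,$$
where $X_i'\beta_X+W_i'\beta$ is the linear projection of $h_i$ on $(X_i,W_i)$. Here $\beta=Q^{-1}(e_1+e_2)/n$ and $\beta_X=O(1/n)$. As above, the law belongs to $\mathcal P^{\rm cm}$ for large $M$ and $n$.

By (A.2), $\hat J$ is linear in $Y$, so the four terms of $V_i$ can be treated separately.

1. The matrix $M_X$ subtracts means within the groups $\rho_i=0$ and $\rho_i=1$. Thus $Z_i$ is a multiple of $e_1$ when $\rho_i=1$ and is orthogonal to $e_1$ otherwise. The residual of $\rho_iu_i$ is $\rho_i\tilde u_i$, and $Z_i\rho_i\tilde u_i=e_1e_1'\hat g_i$. By (A.2), this term contributes exactly zero.
2. The term $X_i'\beta_X$ is removed by $M_X$.
3. By (A.3), the term $-W_i'\beta$ contributes $-(e_1+e_2)+O_p(n^{-1/2})$ to $n\hat J$.
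4. The group means of $h_i$ are $O_p(1/n)$. So $h_i$ contributes $\sum_ih_iZ_i(1-\hat g_i'\hat t)+O_p(n^{-1/2})$.

Since $B\to\infty$, these contributions add up to
$$n\hat J=\sum_{j=1}^2(\nu_j-1)e_j-\frac{B}{n^{1/2}}\Big\{k\sum_{j=1}^2\nu_je_je_j's_n+o_p(1)\Big\}.$$
We have $B/n^{1/2}\to0$, and $(\nu_1,\nu_2,s_n)$ has the same limit as before. Hence LM is asymptotically $\chi^2_2$ when $(\nu_1,\nu_2)=(1,1)$, and $\chi^2_1$ otherwise. Therefore $\mathrm E[\phi_n]\to\alpha^*$ for every $r>4$. ∎
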